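# Optimal Pair Screening for Best Arm Identification with Hybrid Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many arm pairs must remain available for dueling in fixed-confidence best arm identification with generalized linear rewards and Bradley–Terry duels. A screening rule selects pairs from the scores of the $K$ arms without reading their features. Its price is the worst-case factor by which it increases the information-theoretic characteristic time. We determine the optimal number of pairs, up to constants, at every fixed price $\rho$. It is $\Theta(K^2)$ for $\rho<4$, $\Theta(K\log K)$ at $\rho=4$, and $\Theta(K\log^*K)$ just above $4$, after which it descends the inverse Ackermann hierarchy. With a linear number of pairs, the optimal price is $\Theta(\alpha(K))$, or $\Theta(\alpha(K)^2)$ if the rule sees only the ranking. The upper bounds rest on a sharp chain inequality for logistic KL divergences. A screened Track-and-Stop algorithm attains them asymptotically.

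## 1 Introduction

Systems that learn from people can often request either a rating of one item or a comparison of two. With $K$ items there are $K$ possible ratings but about $K^2/2$ comparisons, so choosing the next comparison can dominate the computation. A simple remedy, familiar from tournament pairing, is to shortlist pairs using the current scores.

Zeng et al. (2026) formalize best arm identification (BAI) with both kinds of feedback and optimize a design over all arms and all pairs. They mention pair screening as a way to scale this computation and leave its effect on the stopping time open. Screening looks risky in their model. Every query informs one shared parameter, so the most useful duel may involve two poor arms whose scores give no hint of its value.

This leads to our question: *if pairs are chosen from the scores alone, how many must be kept so that every instance with those scores can still be solved at nearly optimal cost?*

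There are three difficulties. First, the optimal cost depends on KL divergences to distant alternatives, which Fisher information does not control. Second, logistic feedback saturates, so replacing a duel by two duels against a fixed reference arm can lose an unbounded factor. Third, a lower bound must make a missing duel between suboptimal arms essential for finding the best arm, even though all rewards remain available.

**Table 1.** Optimal screening trade-offs. Here $\alpha_2=\Theta(\log)$, $\alpha_3=\Theta(\log\log)$, $\alpha_4,\alpha_5=\Theta(\log^*)$, and $\alpha$ is the inverse Ackermann function.

| | Rule sees the ranking | Rule sees the scores |
|---|---|---|
| Pairs needed for price $1\le\rho<4$ | $\Theta(K^2)$ | $\Theta(K^2)$ |
| Pairs needed for price $\rho=4$ | $\Theta(K\log K)$ | $\Theta(K\log K)$ |
| Pairs needed for price $4<\rho\le6$ | $\Theta(K\log K)$ | $\Theta(K\log^*K)$ |
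| Pairs needed for any fixed $\rho>4$ | $\Theta(K\alpha_{\lfloor\sqrt\rho\rfloor}(K))$ | $\Theta(K\alpha_{\lceil\rho\rceil-1}(K))$ |
| Best price with $O(K)$ pairs | $\Theta(\alpha(K)^2)$ | $\Theta(\alpha(K))$ |

### 1.1 Our Contributions

- We prove a sharp inequality that bounds the KL divergence of a duel by those along any monotone chain of intermediate arms. It holds for every alternative and involves no curvature constant.
- We construct screening rules that attain Table 1. In particular, $K\log_2K$ pairs chosen from the ranking lose at most a factor $4$, whatever the features, dimension, parameter norm, reward model and costs.
- We give a $\delta$-correct algorithm that optimizes only over the screened pairs. Its asymptotic cost is at most the price times the all-pairs lower bound.
- We prove matching lower bounds for every entry of Table 1. They hold with logistic rewards, unit costs and a Euclidean ball as parameter set.

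Complete proofs are in the appendix.

### 1.2 Related Work

**Best-Arm Identification and Hybrid Feedback.** Characteristic times and Track-and-Stop were developed by Kaufmann et al. (2016) and Garivier and Kaufmann (2016), building on Chernoff (1959). Our model and benchmark come from Zeng et al. (2026), who use the confidence sequences of Lee et al. (2024). Goldberger and Rudi (2026) attain asymptotic optimality for top-$k$ identification from comparisons. These two comparison-based algorithms allocate over all pairs.

**Design for Pairwise Comparisons.** Guo et al. (2019) accelerate greedy D-optimal selection, with a running time that remains quadratic in $K$. Kahle et al. (2019) show that saturated D-optimal Bradley–Terry designs are paths. Sparsification (Batson et al., 2012; Jambulapati et al., 2024) compresses a given weighted sum using its features. We need one set of pairs that serves all features and all allocations. To our knowledge, no subquadratic set with such a guarantee was known for the KL characteristic time.

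**Shortcut Graphs.** The trade-off between the size of a graph on a line and the number of hops in its monotone paths is classical (Yao, 1982; Alon and Schieber, 1987; Bodlaender et al., 1994; Solomon, 2010; Le et al., 2021). Such graphs are also called transitive-closure spanners (Bhattacharyya et al., 2008). We use the known constructions and adapt the known lower-bound recursion. Our contribution is to show that this trade-off governs the statistical cost of screening, and to identify the number of hops that corresponds to each price.

## 2 Problem Formulation

**Hybrid Generalized Linear Bandits.** Let $\mathcal K=\{1,\dots,K\}$ be the arms, $\mathcal G$ the unordered pairs, and $\mathcal A=\mathcal K\cup\mathcal G$ the actions. Arm $i$ has a known feature $x_i\in\mathbb R^d$ and a *score* $u_i=x_i^\top\theta^\star$. A reward query on $i$ returns a sample from a canonical exponential family with natural parameter $u_i$. In a duel, $i$ beats $j$ with probability $\sigma(u_i-u_j)$, where $\sigma(g)=1/(1+e^{-g})$. Action $a$ has a cost $c_a>0$ that depends only on its modality.

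**Assumption 2.1.** The features span $\mathbb R^d$ and have norm at most $1$. The parameter $\theta^\star$ lies in a compact convex set $\Theta$ of vectors of norm at most $S$. The reward log-partition function is $C^3$ and has a positive second derivative. The best arm under $\theta^\star$ is unique, and some parameter in $\Theta$ has a different unique best arm.

**Characteristic Time.** Let $\mathrm{Alt}(\theta)$ contain the parameters in $\Theta$ with a unique best arm different from that of $\theta$. Let $D_a(\theta,\lambda)$ be the KL divergence between the laws of action $a$ under $\theta$ and $\lambda$. For an allocation $w\in\mathbb R_{\ge0}^{\mathcal A}$ and a *menu* $M\subseteq\mathcal G$, define

$$
\Psi(\theta,w)=\inf_{\lambda\in\mathrm{Alt}(\theta)}\sum_aw_aD_a(\theta,\lambda),\qquad
T_M(\theta)=\inf\{\langle c,w\rangle:\ \operatorname{supp}w\subseteq\mathcal K\cup M,\ \Psi(\theta,w)\ge1\}.
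$$

A strategy is *$\delta$-correct* if, under every parameter with a unique best arm, it stops almost surely and errs with probability at most $\delta$. For $\delta<1/2$, such a strategy that duels only within $M$ has expected cost at least $T_M(\theta^\star)\,\mathrm{kl}(1-\delta,\delta)$ (Kaufmann et al., 2016). With unit costs, $T_{\mathcal G}$ is the quantity $T_{\rm LB}$ of Zeng et al. (2026).

**Screening Objective.** We seek small menus with $T_M$ close to $T_{\mathcal G}$.

**Definition 2.2.** A *screening rule* maps each score vector $u\in\mathbb R^K$ to a menu $M(u)$. It is *rank-based* if it depends only on the permutation that sorts $u$, with ties broken by index. Its *size* is $\max_u|M(u)|$. Its *price* is the supremum of $T_{M(u)}(\theta^\star)/T_{\mathcal G}(\theta^\star)$ over all $K$-armed instances.

Let $N_{\rm score}(K,\rho)$ be the smallest size of a rule of price at most $\rho$. Let $N_{\rm rank}(K,\rho)$ be the same minimum over rank-based rules.

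**Remark 2.3.** The learner does not know $u$. Section 4.2 shows that applying the rule to estimated scores costs nothing more asymptotically, even if the resulting menus never stabilize.

## 3 Chain Inequalities for Dueling Feedback

This section compares one duel with a chain of duels. If an alternative moves a score gap from $g$ to $g+z$, the KL divergence of the duel is

$$
\psi_g(z)=\log\bigl(1-\sigma(g)+\sigma(g)e^z\bigr)-\sigma(g)z=z^2\int_0^1(1-v)\,\sigma'(g+vz)\,dv .
$$

This function is convex and $1$-Lipschitz in $z$. It satisfies $0\le\psi_g(z)\le z^2/8$ and $\psi_{-g}(-z)=\psi_g(z)$. Since $|\sigma''|\le\sigma'$,

$$
e^{-|z|}\tfrac12\sigma'(g)z^2\le\psi_g(z)\le e^{|z|}\tfrac12\sigma'(g)z^2,\qquad \psi_g\le e^{|g-g'|}\psi_{g'}. \tag{1}
$$

The first expression for $\psi_g$ also gives, for $t\ge0$,

$$
\sigma(g)t-\log(1+e^g)\le\psi_g(-t)\le\sigma(g)t. \tag{2}
$$

### 3.1 Monotone Chains

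**Theorem 3.1 (Chain inequality).** For all $g_1,\dots,g_k\ge0$ and $z_1,\dots,z_k\in\mathbb R$,

$$
\psi_{g_1+\dots+g_k}(z_1+\dots+z_k)\le k\sum_{e=1}^k\psi_{g_e}(z_e).
$$

The factor $k$ is optimal: take zero gaps and small equal $z_e$. The sign condition is needed, since for $k=2$ the right side tends to zero as $g_1=-g_2\to\infty$.

*Proof sketch.* The convex conjugate of $\psi_g$ is also convex in $g$. This reduces the claim to the gaps $(G,0,\dots,0)$, where it follows from a parallelogram inequality for $\log\cosh$. ∎

### 3.2 Chains with Long Steps

When every step has a large gap, the factor $k$ disappears.

**Theorem 3.2 (Long steps).** For every $\varepsilon>0$ there is $L(\varepsilon)$ such that, for all $k$, all $g_1,\dots,g_k\ge L(\varepsilon)$ and all $z_1,\dots,z_k\in\mathbb R$,

$$
\psi_{g_1+\dots+g_k}(z_1+\dots+z_k)\le(1+\varepsilon)\sum_{e=1}^k\psi_{g_e}(z_e).
$$

A monotone chain of $k$ duels therefore replaces one duel at total weight $k^2$ in general, and at total weight about $k$ if its steps are long. This explains the two columns of Table 1.

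**Relation to Diaconis and Saloff-Coste (1993).** The quadratic analogue of Theorem 3.1 is the Cauchy–Schwarz step in their comparison of Dirichlet forms along paths. That argument does not extend directly to $\psi_g$, because $\psi_g(2z)/\psi_g(z)$ is unbounded (take $z=-g/2$ and $g\to\infty$).

## 4 Screened Track-and-Stop Algorithms

### 4.1 Screening Rules

**Shortcut Graphs.** Let $F_0(r)=2r$ and $F_1(r)=r^2$. For $k\ge2$, let $F_k(r+1)=F_{k-2}(F_k(r))$, with $F_k(0)=1$ for even $k$ and $F_k(0)=2$ for odd $k$. Set

$$
\alpha_k(n)=\min\{r:F_k(r)\ge n\},\qquad\alpha(n)=\min\{r:F_{2r}(r)\ge n\}.
$$

A *$k$-shortcut graph* on $\{1,\dots,n\}$ joins every $i<j$ by an increasing path of at most $k$ edges.

**Lemma 4.1 (Alon and Schieber, 1987; Solomon, 2010).** For $k\ge2$ and $n\ge3$ there is a $k$-shortcut graph with $O(n\alpha_k(n))$ edges, where the constant is absolute. Moreover, $\alpha_{2\alpha(n)+2}(n)\le4$.

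For $k=2$, join the median to every other vertex and recurse on both sides. This uses at most $K\log_2K$ edges on $K$ vertices.

**Covering a Pair.** Say that $M$ *covers* $\{i,j\}$ at price $\rho$ if there are weights $\omega_{ab}\ge0$ with sum at most $\rho$ such that

$$
\psi_{u_i-u_j}(h_i-h_j)\le\sum_{\{a,b\}\in M}\omega_{ab}\,\psi_{u_a-u_b}(h_a-h_b)\qquad\text{for all }h\in\mathbb R^K. \tag{3}
$$

If every pair is covered at price $\rho\ge1$, then $T_M\le\rho T_{\mathcal G}$. Indeed, take any allocation, keep its rewards, and replace each unit of weight on a pair by the weights $\omega$. The cost grows by a factor of at most $\rho$. By (3) with $h_a=x_a^\top(\lambda-\theta^\star)$, the divergence to each $\lambda$ does not decrease.

**Theorem 4.2 (Rank-based screening).** For every $k\ge2$ there is a rank-based rule of size $O(K\alpha_k(K))$ and price at most $k^2$.

*Proof.* Place a $k$-shortcut graph on the arms sorted by decreasing score. Each pair is joined by a path of at most $k$ edges with nonnegative gaps. Theorem 3.1 covers it at price $k^2$. ∎

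**Theorem 4.3 (Score-based screening).** Let $\varepsilon\in(0,1]$.

1. For every $k\ge4$ there is a rule of size $O_{k,\varepsilon}(K\alpha_k(K))$ and price at most $e^{2\varepsilon}k$.
2. There is a rule of size $O_\varepsilon(K)$ and price at most $e^{2\varepsilon}(2\alpha(K)+4)$.

*Proof sketch.* Group the scores into cells of width $\varepsilon$ and choose a hub in each cell. Nearby arms are joined through one hub, at price about $4$. For distant arms, move the interior vertices of a shortcut path to nearby hubs until every step is long. Then apply Theorem 3.2. ∎

**Relation to Zeng et al. (2026).** Their algorithm HyTS-GLB optimizes a local criterion $T^\star$ rather than $T_{\mathcal G}$. This criterion is built from a matrix $A(w)$, the Fisher information at $\theta^\star$ with each modality multiplied by a positive constant. For that criterion a linear menu suffices.

**Theorem 4.4 (Fisher information).** For $\varepsilon\in(0,1]$ there is a rule of size $O(K/\varepsilon)$ with the following property. For every allocation $w$ there is $w'$ supported on $\mathcal K\cup M(u)$ with $A(w')\succeq A(w)$ and $\langle c,w'\rangle\le4e^{2\varepsilon}\langle c,w\rangle$.

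This rule increases $T^\star$ and its cost-aware version by a factor of at most $4e^{2\varepsilon}$. Section 5 shows that no rule of linear size has constant price for the true characteristic time.

### 4.2 Screened Track-and-Stop

**Stopping Rule.** Let $\mathcal L_t$ be the negative log-likelihood of the first $t-1$ observations. Let $\hat\theta_t$ minimize it over $\Theta$, and let $\mathrm{Lip}_t$ be its Lipschitz constant on $\Theta$. Set

$$
\beta_t(\delta)=\log(1/\delta)+d\log\max\{e,\,2eS\,\mathrm{Lip}_t/d\}.
$$

With probability at least $1-\delta$, we have $\mathcal L_t(\theta^\star)-\mathcal L_t(\hat\theta_t)\le\beta_t(\delta)$ for all $t$. Also, $\mathrm{Lip}_t=O(t)$ almost surely (Lee et al., 2024, Theorem 3.1; Zeng et al., 2026, Lemma 3.1 and Appendix A.1).

**Algorithm 1 (Screened Track-and-Stop).** In each round $t=1,2,\dots$:

1. Compute $\hat\theta_t$ and its score vector $\hat u_t$. If its best arm is not unique, query a uniformly random reward and end the round.
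2. If $\inf_{\lambda\in\mathrm{Alt}(\hat\theta_t)}\mathcal L_t(\lambda)-\mathcal L_t(\hat\theta_t)>\beta_t(\delta)$, return the best arm of $\hat\theta_t$.
3. Let $w_t$ maximize $\Psi(\hat\theta_t,w)/\langle c,w\rangle$ over probability vectors on $\mathcal K\cup M(\hat u_t)$.
4. With probability $t^{-1/4}$, query a uniformly random reward. Otherwise draw the action from $w_t$.

**Theorem 4.5 (Almost sure cost bound).** If the screening rule has price at most $\rho$, then Algorithm 1 is $\delta$-correct. Its total cost $B_\tau$ satisfies

$$
\Pr\Bigl(\limsup_{\delta\to0}\frac{B_\tau}{\log(1/\delta)}\le\rho\,T_{\mathcal G}(\theta^\star)\Bigr)=1 .
$$

With the median rule, each design problem has at most $K+K\log_2K$ variables, and $\rho=4$.

## 5 Lower Bounds

The rules of Section 4 have optimal size at every price.

**Theorem 5.1 (Optimal trade-off).** Fix $\rho\ge1$. As $K\to\infty$, with constants depending only on $\rho$,

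$$
N_{\rm rank}(K,\rho)=\begin{cases}\Theta(K^2),&\rho<4,\\ \Theta\bigl(K\alpha_{\lfloor\sqrt\rho\rfloor}(K)\bigr),&\rho\ge4,\end{cases}
\qquad
N_{\rm score}(K,\rho)=\begin{cases}\Theta(K^2),&\rho<4,\\ \Theta(K\log K),&\rho=4,\\ \Theta\bigl(K\alpha_{\lceil\rho\rceil-1}(K)\bigr),&\rho>4.\end{cases}
$$

**Theorem 5.2 (Linear menus).** For large $K$, rules of size $o(K\alpha(K))$ have price greater than $2\alpha(K)-1$. If they are rank-based, their price is greater than $(2\alpha(K)-2)^2$.

Theorems 4.3 and 4.2 give linear menus with prices $e^{2\varepsilon}(2\alpha(K)+4)$ and $(2\alpha(K)+2)^2$, respectively. The leading constants in Theorem 5.2 are therefore sharp.

*Proof sketch.* A small menu leaves some pair far apart in a suitable path metric. Perturbing the scores by the distance from one endpoint makes that pair much more informative than any available pair. We encode the perturbation as a feature coordinate and add a challenger that overtakes the best arm when the perturbation occurs. The learner must also verify the overall scale of the scores. Using many copies of the construction makes that shared cost negligible. ∎

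## 6 Concluding Remarks

We determined how many pairs must survive screening by scores or by ranks, at every price. The most practical consequence is the median rule. It needs only a sort and has price $4$, while any fixed smaller price requires a constant fraction of all pairs.

The results have limitations. The lower bounds concern deterministic rules that do not read the features, and the inverse Ackermann growth matters only for enormous $K$. The hard instances use a large $S$. This is necessary for score-based rules above price $4$, since joining every arm to every hub gives price $4e^{2\varepsilon}$ with $O(K(1+S/\varepsilon))$ pairs. Theorem 4.5 is asymptotic, and we report no experiments.

It remains open whether a rule that also reads the features can always achieve a constant price with $O(K)$ pairs.

# Appendix

## A Proofs

We use the conjugate of $\psi_g$, which is the Cramér transform of a centered Bernoulli variable:

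$$
I_g(x)=\sup_z\{xz-\psi_g(z)\}=\mathrm{kl}\bigl(\sigma(g)+x,\sigma(g)\bigr).
$$

It equals $+\infty$ when $\sigma(g)+x\notin[0,1]$. In A.1 and A.2, write $G=\sum_eg_e$ and $Z=\sum_ez_e$.

### A.1 Proof of Theorem 3.1

Assume $k\ge2$.

*Step 1: the gaps $(G,0,\dots,0)$.* We have $\psi_0(s)=\log\cosh(s/2)$, and $\psi_G(z)$ differs from $\log\cosh((G+z)/2)$ by an affine function of $z$. Since $\cosh(a+b)\cosh(a-b)\le\cosh^2a\,\cosh^2b$,

$$
\psi_G(z+s)+\psi_G(z-s)-2\psi_G(z)\le2\psi_0(s).
$$

Hence $a_j=\psi_G(z+js)-j^2\psi_0(s)$ is a concave sequence on $\mathbb Z$, and $a_{k-1}+(k-1)a_{-1}\le ka_0$. Dropping the nonnegative term $\psi_G(z-s)$ gives

$$
\psi_G(z+(k-1)s)\le k\psi_G(z)+k(k-1)\psi_0(s).
$$

Subtract both sides from $x(z+(k-1)s)$ and take the supremum over $z$ and $s$:

$$
I_G(x)\ge k\bigl[I_G(x/k)+(k-1)I_0(x/k)\bigr]. \tag{4}
$$

*Step 2: $I_g(x)$ is convex in $g$.* Fix $x\ge0$. The set of $g$ on which $I_g(x)$ is finite is an interval, possibly empty. On it,

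$$
I_g(x)=\int_0^x\Bigl[\log\bigl(t+(1+t)e^g\bigr)-\log\bigl(1-t-te^g\bigr)-g\Bigr]dt ,
$$

because the integrand equals $\operatorname{logit}(\sigma(g)+t)-g$. The first term is a log-sum-exp. The second is minus the logarithm of a positive concave function. So the integrand is convex in $g$. For $x<0$, use $I_g(x)=I_{-g}(-x)$.

*Step 3: general gaps.* If $G>0$, write $g_e=(g_e/G)G+(1-g_e/G)0$. Step 2 gives

$$
\sum_eI_{g_e}(x/k)\le I_G(x/k)+(k-1)I_0(x/k),
$$

and this is an equality if $G=0$. By (4),

$$
I_G(x)\ge k\sum_eI_{g_e}(x/k)\ge xZ-k\sum_e\psi_{g_e}(z_e).
$$

Choose $x=\psi_G'(Z)$, for which $xZ-I_G(x)=\psi_G(Z)$. ∎

### A.2 Proof of Theorem 3.2

Let $J_g(y)=\sup_z\{-yz-\psi_g(z)/\sigma(g)\}=I_g(-y\sigma(g))/\sigma(g)$. With $r=e^{-g}$,

$$
J_g(y)=(1-y)\log(1-y)+(r+y)\log(1+y/r)\qquad(-r\le y\le1),
$$

and $J_g=+\infty$ elsewhere. Put $y_0=(1+\varepsilon)^{-1/2}$. We claim that for large $L$,

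$$
J_{g_1+g_2}(y)\ge J_{g_1}(y)+J_{g_2}(y)\qquad\text{for all }g_1,g_2\ge L,\ y\le y_0. \tag{5}
$$

Let $r_i=e^{-g_i}$. The left side is infinite for $y<-r_1r_2$. On $[-r_1r_2,y_0]$, let $E$ be the left side minus the right side. Then $E(0)=0$ and

$$
E'(y)=\log\frac{(1-y)(r_1r_2+y)}{(r_1+y)(r_2+y)}.
$$

This has the sign of $y(1-r_1-r_2-r_1r_2-2y)$. For $L\ge1$ we have $r_1+r_2+r_1r_2<1$. So $E$ decreases until $0$, then increases, and then possibly decreases. It therefore suffices to check $E(y_0)\ge0$.

As $g\to\infty$, $J_g(y_0)-gy_0\to-H(y_0)$, where $H$ is the binary entropy. Thus $E(y_0)\to H(y_0)>0$ as $\min(g_1,g_2)\to\infty$. This proves (5).

Now let $y\le1$. Convexity, $J_G(0)=0$, and repeated use of (5) give

$$
y_0J_G(y)\ge J_G(y_0y)\ge\sum_eJ_{g_e}(y_0y)\ge-y_0yZ-\sum_e\frac{\psi_{g_e}(z_e)}{\sigma(g_e)}.
$$

Since $\sup_{y\le1}\{-yZ-J_G(y)\}=\psi_G(Z)/\sigma(G)\ge\psi_G(Z)$, we obtain

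$$
\psi_G(Z)\le\frac1{y_0\sigma(L)}\sum_e\psi_{g_e}(z_e).
$$

Enlarge $L$ so that $\sigma(L)\ge y_0$. ∎

### A.3 Proofs of Theorems 4.3 and 4.4

Partition $\mathbb R$ into half-open cells of width $\varepsilon$. Number the cells that contain a score consecutively, from the highest down, and let $b(a)$ be the number of the cell of arm $a$. The *hub* of a cell is an arm of highest score in it.

Put $\ell=\lceil L/\varepsilon\rceil+1$, with $L=L(\varepsilon)$ for Theorem 4.3 and $L=3$ for Theorem 4.4. Then $b(a')-b(a)\ge\ell$ implies $u_a-u_{a'}\ge L$.

For a parameter $k$, let $\mathcal N(a)$ consist of $a$ and all hubs whose cell number is within $k\ell$ of $b(a)$. Each menu below contains the $O(k\ell K)$ *local pairs*, which join every $a$ to the other members of $\mathcal N(a)$. Consider a pair with $u_i\ge u_j$.

*Nearby pairs: $b(j)-b(i)\le k\ell$.* Let $v$ be the hub of the cell of $j$. If $v\in\{i,j\}$, the pair is in the menu. Otherwise $\{i,v\}$ and $\{v,j\}$ are in the menu, and there are two cases.

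- If $b(i)<b(j)$, then $u_i\ge u_v\ge u_j$. Theorem 3.1 covers the pair at price $4$.
- If $b(i)=b(j)$, all three gaps are at most $\varepsilon$ in absolute value. By (1) and Theorem 3.1 with zero gaps,
$$
\psi_{u_i-u_j}(z_1+z_2)\le2e^{\varepsilon}\bigl[\psi_0(z_1)+\psi_0(z_2)\bigr]\le2e^{2\varepsilon}\bigl[\psi_{u_i-u_v}(z_1)+\psi_{u_v-u_j}(z_2)\bigr].
$$

So nearby pairs are covered at price $4e^{2\varepsilon}$. It remains to treat the *distant* pairs, for which $b(j)-b(i)>k\ell$.

*Theorem 4.3(1).* Take a $k$-shortcut graph on the sorted arms. For each edge $\{a,a'\}$, add all pairs of distinct arms from $\mathcal N(a)\times\mathcal N(a')$. The size is $O(k^2\ell^2K\alpha_k(K))$.

For a distant pair, let $i=a_0,\dots,a_p=j$ be a shortcut path with $p\le k$. Define

$$
b_t=\min\{b(a_t)+t\ell,\ b(j)-(p-t)\ell\}.
$$

Then $b_0=b(i)$, $b_p=b(j)$, $b_{t+1}-b_t\ge\ell$ and $|b_t-b(a_t)|\le k\ell$. Replace each interior $a_t$ by the hub of cell $b_t$. The new path lies in the menu and all its gaps are at least $L$. Theorem 3.2 covers the pair at price $(1+\varepsilon)k$.

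*Theorem 4.3(2).* Use the local pairs with $k=4$. Call a hub a *station* if its cell number is divisible by $\ell$. Add a $(2\alpha(K)+2)$-shortcut graph on the stations, which has $O(K)$ edges by Lemma 4.1.

For a distant pair, step from $i$ to the first station numbered at least $b(i)+\ell$. Follow a shortcut path to the last station numbered at most $b(j)-\ell$, and then step to $j$. The first and last steps are local pairs. There are at most $2\alpha(K)+4$ steps, each with gap at least $L$, so Theorem 3.2 applies.

*Theorem 4.4.* Use the preceding menu, but join only consecutive stations. The size is $O(K/\varepsilon)$. It suffices to prove (3) with $\psi_g(z)$ replaced by $\sigma'(g)z^2$. The replacement argument with $h_a=x_a^\top y$ then gives $y^\top A(w')y\ge y^\top A(w)y$ for every $y$.

For nearby pairs, scale $h$ to zero in the bounds above. A distant pair has a path with all gaps $g_e\ge3$. Let $G=\sum_eg_e$ and $q_e=\cosh(g_e/2)\ge2$. Then $\sum_eq_e\le\prod_eq_e\le q$, where $q=\cosh(G/2)$. Since $\sigma'(g)=1/(4\cosh^2(g/2))$, Cauchy–Schwarz gives

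$$
\sigma'(G)\Bigl(\sum_ez_e\Bigr)^2\le\frac{\sum_eq_e}{q^2}\sum_eq_e\,\sigma'(g_e)z_e^2 .
$$

The weights sum to at most $1$. ∎

### A.4 Proof of Theorem 4.5

If the algorithm returns a wrong arm at time $t$, then $\theta^\star\in\mathrm{Alt}(\hat\theta_t)$. Hence $\mathcal L_t(\theta^\star)-\mathcal L_t(\hat\theta_t)>\beta_t(\delta)$. The probability that this ever happens is at most $\delta$.

The sampling rule does not depend on $\delta$, so consider one infinite run. All limits below hold almost surely. Let $N_a(t)$ count the queries of $a$ before round $t$. For exponential families,

$$
\mathcal L_t(\lambda)-\mathcal L_t(\theta^\star)=\sum_aN_a(t)D_a(\theta^\star,\lambda)+\langle\xi_t,\theta^\star-\lambda\rangle, \tag{6}
$$

where $\xi_t$ is a fixed linear combination of the centered observation sums of the actions. The law of the iterated logarithm gives $\|\xi_t\|=O(t^{2/3})$.

Forced exploration gives $N_i(t)=\Omega(t^{3/4})$ for every arm. By Assumption 2.1, the sum in (6) is then $\Omega(t^{3/4}\|\lambda-\theta^\star\|^2)$. The left side is nonpositive at $\lambda=\hat\theta_t$, so $\hat\theta_t\to\theta^\star$.

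Eventually $\mathrm{Alt}(\hat\theta_t)=\mathrm{Alt}(\theta^\star)$. Each $D_a$ is uniformly continuous on $\Theta^2$, so $\Psi(\hat\theta_t,\cdot)\to\Psi(\theta^\star,\cdot)$ uniformly on probability vectors. In particular, $T_{\mathcal G}(\hat\theta_t)\to T:=T_{\mathcal G}(\theta^\star)\in(0,\infty)$. Applying the price guarantee at $\hat\theta_t$ gives

$$
\Psi(\theta^\star,w_t)\ge\frac{\langle c,w_t\rangle}{\rho T}-o(1).
$$

The martingale strong law gives $N(t)=\sum_{s<t}w_s+o(t)$, where we set $w_s=0$ in the finitely many rounds in which it is undefined. The function $\Psi(\theta^\star,\cdot)$ is superadditive and Lipschitz. By (6) and $\mathcal L_t(\hat\theta_t)\le\mathcal L_t(\theta^\star)$, the stopping statistic is at least

$$
\Psi(\theta^\star,N(t))-o(t)\ge\frac{\langle c,N(t)\rangle}{\rho T}-o(t).
$$

Finally, $\langle c,N(t)\rangle=\Theta(t)$ and $\beta_t(\delta)=\log(1/\delta)+o(t)$, with error terms independent of $\delta$. So the algorithm stops, at cost at most $(1+o(1))\rho T\log(1/\delta)$ as $\delta\to0$. ∎

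## B Proofs of the Lower Bounds

### B.1 Paths Confined to Intervals

Let $s_k(n)$ be the least number of edges of a graph on $\{1,\dots,n\}$ in which every $i<j$ are joined by a path of at most $k$ edges inside $[i,j]$. These paths need not be monotone. The classical recursion (Yao, 1982; Alon and Schieber, 1987) still applies. We include it because we need this variant, uniformly in $k$.

Induction shows that for $k\ge2$ we have $F_k(r+1)\ge2F_k(r)$ and $F_k(r)\ge2^r$. Consequently,

$$
\alpha_k(2n)\le\alpha_k(n)+1\quad(k\ge2),\qquad\alpha_k(2^n)\le\alpha_k(n)+1\quad(k\ge4). \tag{7}
$$

**Lemma B.1.** For all $k\ge2$ and $n\ge1$, $s_k(n)\ge n(\alpha_k(n)-6)/48$.

*Proof.* We have $s_0(n)=\infty$ for $n\ge2$, and $s_1(n)=\binom n2$. The path property passes to subintervals, so $s_k(n)\ge\lfloor n/b\rfloor s_k(b)$. We claim that

$$
s_k(2qb)\ge2q\,s_k(b)+\min\{qb/2,\ s_{k-2}(q)\}. \tag{8}
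$$

Split the vertices into $2q$ blocks of length $b$. The first term counts edges inside blocks. If in $q$ of the blocks every vertex has an edge leaving its block, there are at least $qb/2$ further edges.

Otherwise, choose $q$ blocks that each contain a vertex with no such edge. Merge the other blocks into them to form $q$ intervals, and contract each interval. A path between two chosen vertices begins and ends with edges inside blocks. The contracted graph therefore has the path property with $k-2$ in place of $k$. This proves (8).

Define $n_0(r)=2$ and $n_1(r)=r+1$. For $k\ge2$, let $n_k(0)=1$ and $n_k(r+1)=2b\,n_{k-2}(2b)$, where $b=n_k(r)$. Induction with (8) gives $s_k(n_k(r))\ge r\,n_k(r)/4$.

Next we show $n_k(r)\le F_k(6r)$ for $k\ge2$. This holds at $r=0$, and $n_2(r)=4^r$. For the induction step, put $x=F_k(6r)$.

- For $k=3$, we have $n_3(r+1)\le6x^2\le x^{64}=F_3(6r+6)$.
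- For $k\ge4$, let $F=F_{k-2}$ and let $z$ be its fifth iterate at $x$. Since $F(y)\ge2^y\ge2y$ for positive integers $y$, we have $z\ge\max\{F(12x),32x\}$. Hence $n_k(r+1)\le2xF(12x)\le z^2\le F(z)=F_k(6r+6)$.

Finally, suppose $\alpha_k(n)>6$ and take $r=\lfloor(\alpha_k(n)-1)/6\rfloor$. Then $n_k(r)<n$, so $s_k(n)\ge rn/8$, which gives the claim. ∎

### B.2 From Missing Duels to Hard Instances

Fix scores $u$ and a menu $M$. An *$(r,\nu,R)$-witness* on a set $V$ of arms consists of $h\in[-R,R]^V$ and a pair $i,j\in V$ with $|u_i-u_j|\le R$, such that

$$
\psi_{u_i-u_j}(h_i-h_j)\ge r\nu,\qquad\psi_{u_a-u_b}(h_a-h_b)\le\nu\quad\text{for all }\{a,b\}\in M\text{ inside }V.
$$

**Lemma B.2 (Embedding).** Let $r\ge1$, $\nu,R>0$, $\eta\in(0,1/2]$ and $m=\lceil180R^2/(\eta^3\nu)\rceil$. There are $W>0$ and $\gamma\in(0,1)$, depending only on these numbers, with the following property. Suppose that:

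- $u_1=U$, $u_2=\dots=u_{m+1}=U-\gamma$, $u_{m+2}=U-1$ and $u_{m+3}=U-2$;
- the remaining scores lie in $[W,\,U-2-W]$;
- $V_1,\dots,V_m$ are disjoint sets of remaining arms, each at score distance at least $W$ from all arms outside it;
- each $V_b$ carries an $(r,\nu,R)$-witness.

Then some instance with scores $u$, logistic rewards, unit costs and a centered ball $\Theta$ satisfies $T_M\ge(1-3\eta)\,r\,T_{\mathcal G}$.

*Proof.* Let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$, and let $h^b$ be the witness vector on $V_b$. Set

$$
x_a=u_ae_0+h^b_ae_b\quad(a\in V_b),\qquad x_{b+1}=(U-\gamma)e_0+\gamma e_b\quad(1\le b\le m),
$$

and $x_a=u_ae_0$ for every other arm. Take $\theta^\star=e_0$ and let $\Theta$ be the ball of radius $2$. Rescaling features and parameters by reciprocal factors gives Assumption 2.1 without changing any score. The features and their differences both span $\mathbb R^{m+1}$.

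*Lower bound on $T_M$.* Take $W>R$. Under $\lambda^b=e_0+e_b$, exactly arms $1$ and $b+1$ are best. Increasing coordinate $b$ slightly makes $b+1$ the unique best arm. So $\lambda^b$ is in the closure of $\mathrm{Alt}(\theta^\star)$.

A menu pair inside $V_b$ has divergence at most $\nu$ to $\lambda^b$. Any other available action that involves $V_b$ has a natural parameter of absolute value at least $W$, which moves by at most $R+1$. The natural parameter of every remaining action moves by at most $\gamma$. By (1), for large $W$ and small $\gamma$, the last two kinds of action have divergence at most $\eta\nu/m$.

Averaged over $b$, each available action thus has divergence at most $(1+\eta)\nu/m$. Hence $T_M\ge m/((1+\eta)\nu)$.

*Upper bound on $T_{\mathcal G}$.* Give weight $1$ to each witness pair and weight $\eta m$ to the pair $\{m+2,m+3\}$. We show that the total divergence to every $\lambda\in\mathrm{Alt}(\theta^\star)$ is at least $(1-\eta)r\nu$.

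Put $\xi=\eta r\nu/(3R)$. The Lipschitz property gives $r\nu\le|h^b_i-h^b_j|\le2R$ for each witness pair, so $\xi\le1/3$. If $|\lambda_0-1|\ge\xi$, the pair $\{m+2,m+3\}$ contributes at least

$$
\eta m\,\sigma'(2)\xi^2/2\ge\eta m\xi^2/20\ge r\nu.
$$

Otherwise $\lambda_0>1-\xi>0$. An arm that beats arm $1$ must then be arm $b+1$ or belong to $V_b$, for some $b$. For the witness pair of $V_b$, write $g=u_i-u_j$ and $z=h^b_i-h^b_j$. Its divergence is $\psi_g((\lambda_0-1)g+\lambda_bz)$.

- If arm $b+1$ beats arm $1$, then $\lambda_b>\lambda_0>1-\xi$. By convexity and the Lipschitz property, the divergence is at least $\psi_g((1-\xi)z)-\xi R\ge r\nu-3\xi R=(1-\eta)r\nu$.
- If an arm of $V_b$ beats arm $1$, then $R|\lambda_b|\ge W/2$. The argument of $\psi_g$ then has absolute value at least $Wr\nu/(2R)-R$. By (2) and symmetry, the divergence exceeds $r\nu$ for large $W$, uniformly over $|g|\le R$.

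Therefore $T_{\mathcal G}\le(1+\eta)m/((1-\eta)r\nu)$. The ratio is at least $r(1-\eta)/(1+\eta)^2\ge(1-3\eta)r$. ∎

### B.3 Proofs of Theorems 5.1 and 5.2

The upper bounds in Theorem 5.1 follow from the full menu, from Theorem 4.2 with $k=\lfloor\sqrt\rho\rfloor$, and from Theorem 4.3(1) with $k=\lceil\rho\rceil-1$ and $e^{2\varepsilon}k\le\rho$.

**Common Setup.** In each case we first fix $n$ and the parameters of Lemma B.2, with $K\ge16mn$. We reserve the first $m+3$ arms as in that lemma. We cut the others into at least $K/(2n)\ge2m$ consecutive *segments* of $n$ arms, with fewer than $n$ arms left over. For any $E>0$,

$$
|M|<\frac{KE}{4n}\quad\Longrightarrow\quad\text{at least }m\text{ segments contain fewer than }E\text{ menu pairs}. \tag{9}
$$

In Cases 1, 3 and 4, we prescribe the scores within each segment up to a shift. We then place the segments and the leftover arms at distance at least $W$ from each other, in the range required by the lemma. This fixes $u$, and we let $M=M(u)$.

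**Case 1: Price Below 4.** We first describe a witness that is also used in Case 2. Suppose that all scores in $V$ are equal and that $i,j$ are at distance greater than $k\ge1$ in the graph induced by $M$ on $V$. For $0<s\le1/(k+1)$, set $h_a=s\min\{\operatorname{dist}(j,a),k+1\}$. By (1), this is a witness with

$$
r=(k+1)^2e^{-(k+1)s},\qquad\nu=s^2/8,\qquad R=1. \tag{10}
$$

If $\rho<(k+1)^2$, small enough $s$ and $\eta$ give $(1-3\eta)r>\rho$. Then $m$ depends only on $\rho$ and $k$.

For $\rho<4$, take $k=1$, $n=\lfloor K/(16m)\rfloor$, and equal scores within each segment. Any segment with a missing pair carries a witness. By (9) with $E=\binom n2$ and Lemma B.2, price at most $\rho$ requires $|M|\ge K(n-1)/8=\Omega(K^2)$.

**Case 2: Rank-Based Rules.** Let $k=\lfloor\sqrt\rho\rfloor\ge2$ and use (10). A rank-based rule returns one menu $M$ for all nonincreasing score vectors. Suppose $|M|<Ks_k(n)/(4n)$. By (9), there are $m$ segments that each contain an interval $[i,j]$ whose endpoints are at distance greater than $k$ in the graph induced on $[i,j]$.

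Take these intervals as the sets $V_b$. After arm $m+3$, let the scores stay constant within each $V_b$ and drop by $W$ at every other step. Lemma B.2 shows that the price exceeds $\rho$. By Lemma B.1, price at most $\rho$ therefore requires

$$
|M|\ge K(\alpha_k(n)-6)/192. \tag{11}
$$

With $n=\lfloor K/(16m)\rfloor$, (7) shows that this is $\Omega(K\alpha_k(K))$.

**Case 3: Price Exactly 4.** Let consecutive scores in a segment differ by $1/n$, and number its arms $1,\dots,n$ in order. Call $i<j$ *good* if they are adjacent in $M$ or have a common neighbor in the segment that lies in $[2i-j,\,2j-i]$.

If $i$ and $i+p$ are good, one of them has an edge whose endpoints differ in index by between $p/2$ and $2p$. For fixed $p$, each edge serves in this way at most four such pairs. So if all pairs are good, there are at least $n/8$ edges in this range for each $p\le n/2$. The ranges are disjoint for $p=1,5,25,\dots$. Thus a segment with fewer than $E=\frac n8\log_5(n/2)$ edges has a pair $i<j$ that is not good.

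For this pair, put

$$
G=\frac{j-i}n,\qquad\zeta=\frac1{8n^2},\qquad Q=2(1+\zeta)\cosh(G/2)\le3.
$$

Give each menu edge $\{a,b\}$ in the segment the length $\cosh((u_a-u_b)/2)$. A path from $i$ to $j$ with three or more edges has length at least $3$. A path with two edges leaves $[2i-j,2j-i]$, so its length is at least

$$
\cosh(G/2)+\cosh G\ge2\cosh(G/2)+3G^2/8\ge Q.
$$

Define $s$ by $e^{6s}=1+\zeta$, and set $h_a=s\min\{\operatorname{dist}(j,a),Q\}$ in this metric. Recall that $\sigma'(g)=1/(4\cosh^2(g/2))$. By (1), each menu edge has divergence at most $\nu=e^{3s}s^2/8$. The pair $\{i,j\}$ has divergence at least

$$
4(1+\zeta)^2e^{-3s}s^2/8=4(1+\zeta)\nu.
$$

This is a witness with $r=4(1+\zeta)$ and $R=1$. With $\eta=\zeta/6$ we have $(1-3\eta)r>4$ and $m=O(n^{10})$. Take $n=\lfloor K^{1/12}\rfloor$. By (9) and Lemma B.2, price at most $4$ requires $|M|\ge KE/(4n)=\Omega(K\log K)$.

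**Case 4: Price Above 4.** Let $4\le k\le2\alpha(K)$. We show that price at most $k+1$ requires (11) for large $K$, uniformly in $k$. Set

$$
n=\lceil\log_2\log_2K\rceil,\qquad L=\log(3(k+1)),\qquad\zeta=e^{-Ln},\qquad s=4(Ln+1)/\zeta.
$$

Let the scores in each segment decrease in steps of $L$. A segment with fewer than $s_k(n)$ edges has a pair $i<j$ with no increasing path of at most $k$ edges. Put $G=u_i-u_j\le Ln$ and $Q=(k+1)(1+2e^{-G})$.

Give a step from $a$ to $b$ along a menu edge in the segment the directed length $1/\sigma(u_a-u_b)$. A step to a higher score has length at least $1+e^L\ge Q$. A path from $i$ to $j$ without such a step has at least $k+1$ edges. Each of them has gap at most $G-L$, and hence length at least $1+2e^{-G}$. So the directed distance from $i$ to $j$ is at least $Q$.

Set $h_a=s\min\{\operatorname{dist}(i,a),Q\}$. For a menu edge, label its endpoints so that $h_b\ge h_a$. Then $h_b-h_a\le s/\sigma(u_a-u_b)$, and (2) gives $\psi_{u_a-u_b}(h_a-h_b)\le s$. For the pair $\{i,j\}$, (2) gives

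$$
\psi_G(-sQ)\ge s\,\sigma(G)Q-G-1\ge s(k+1)(1+\zeta/2)-s\zeta/4\ge s(k+1)(1+\zeta/4).
$$

This is a witness with $r=(k+1)(1+\zeta/4)$, $\nu=s$ and $R=3(k+1)s$. With $\eta=\zeta/20$ we have $(1-3\eta)r>k+1$. Moreover $m=e^{O(Ln)}=K^{o(1)}$, so $K\ge16mn$ for large $K$.

Now (9) and Lemmas B.1 and B.2 yield (11). By (7), $\alpha_k(n)\ge\alpha_k(K)-2$. Taking $k=\lceil\rho\rceil-1$ completes the proof of Theorem 5.1. ∎

**Proof of Theorem 5.2.** Take $k=2\alpha(K)-2$ and $n=\lceil\log_2\log_2K\rceil$. By the definition of $\alpha$, we have $F_k(\alpha(K)-1)<K$. Hence $\alpha_k(K)\ge\alpha(K)$, and the right side of (11) is at least $K(\alpha(K)-8)/192$. A rule of size $o(K\alpha(K))$ violates (11) for large $K$. By Case 4, its price exceeds $k+1$.

For a rank-based rule, apply Case 2 with this $n$, with $s=(k+1)^{-2}$ and with $\eta=s/3$. Then $m=O(k^{10})$, so $K\ge16mn$ for large $K$. The price is at least $(1-3\eta)r\ge k^2+k-1>k^2$. ∎
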